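# FLETCHER'S IDEAL PENALTY FUNCTION: A FINITE FORMULA WITHOUT FALSE MINIMA NEEDS EXACTLY ONE EXTRA VARIABLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether one formula, containing no penalty parameter, can turn every smooth equality constrained problem with independent constraint normals into an unconstrained problem with the same local minima.

In the original variables it cannot. Suppose that a function depends continuously on the problem, and is computed by inspecting the problem near a fixed number of adaptively chosen points, each locally Lipschitz in the argument. Then, whatever derivatives it uses, on some problem it either lacks a strict minimum at a strict second order solution or has a false minimum.

With one extra variable it can. We give an explicit smooth function whose local minima, strict second order minima and second order points project exactly onto those of the constrained problem. If the constraint violation is coercive and has no infeasible second order point, then every descent sequence with bounded steps is bounded, for every target function and starting point. The function is unbounded below on feasible problems and may have infeasible saddle points. Under a natural normalization, neither feature can be avoided while the components of the level sets remain compact. A variant which gives up compactness has no infeasible stationary points.

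**Key Words.** Constrained optimization, exact penalty function, global convergence, impossibility theorem, parameter free method, spurious local minima.

## 1. Introduction and Notation

We study the problem

$$\text{Minimize } f(u) \text{ subject to } k(u)=0, \qquad u\in\mathbb R^d,\quad k(u)\in\mathbb R^r,\quad 1\le r<d.$$

Fletcher (Ref. 1) sought to replace it by a single unconstrained minimization of a smooth, finitely computable function. His function has a parameter which must exceed a problem dependent threshold. Christianson (Ref. 2) removed the parameter, but his theorem compares the two problems only at points which already satisfy the constraints. It leaves open whether an unconstrained method can be caught at a false minimum elsewhere.

Section 2 shows that no finite scheme in the variables $u$, in a sense defined there, escapes this difficulty. Section 3 removes it by adding one variable. Section 4 shows that the remaining peculiarities of the construction are forced, and Section 5 compares it with earlier work.

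Throughout, $f$ and $k$ are smooth, meaning $C^\infty$, on $\mathbb R^d$. We write $g$ and $H$ for the gradient and Hessian of $f$, and $N$ for the Jacobian of $k$. A prime on a matrix denotes its transpose. Let $\mathcal M=\{u:k(u)=0\}$, and let $U$ be the open set on which $N$ has full rank. **We always assume that $\mathcal M\subset U$.** On $U$ put

$$\hat N=N'(NN')^{-1},\quad P=\hat NN,\quad Q=I-P,\quad n=\hat Nk,\quad m=u-n,$$

$$\lambda^*=\hat N'g,\qquad A=\sum_i\lambda_i^*\,\partial^2k_i .$$

A *second order point* of a function is a point where its gradient vanishes and its Hessian is positive semi-definite. A point of $\mathcal M$ is a *constrained stationary point* if $Qg=0$. It is a *constrained second order point* if in addition $Q(H-A)Q+P$ is positive semi-definite, and a *strict second order minimum* if this matrix is positive definite.

Christianson's function is

$$\phi(u)=f(m(u))-\lambda^*(u)\cdot k(m(u))+\tfrac12|n(u)|^2,\qquad u\in U.$$

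We use the following identities from the proof of Theorem 2.1 of Ref. 2:

$$\phi=f,\qquad \partial n=P,\qquad \nabla\phi=Qg\qquad\text{on }\mathcal M, \tag{1}$$

$$\partial^2\phi=Q(H-A)Q+P\qquad\text{at constrained stationary points.}\tag{2}$$

For problems $p=(f,k)$, the notation $p_j\to p$ means that the differences are supported in a fixed compact set and tend uniformly to zero with all their derivatives. Small perturbations are understood in this sense.

## 2. False Minima

Fix any problem $p_0=(f_0,k_0)$ with a strict second order minimum $u^*$. By the implicit function theorem and the Morse lemma, $u^*$ has arbitrarily small neighbourhoods $W$ with coordinates $(x,y)$, ranging over a product of open balls about the origin, in which

$$k_0=y,\qquad f_0(x,0)=f_0(u^*)+|x|^2 .$$

Fix such a $W$, an order of differentiation and a positive tolerance. Let $\mathcal P$ be the class of problems $(f,k)$ such that:

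- they differ from $p_0$ only on a compact subset of $W$;
- $N$ has full rank on $W$;
- the derivatives of $k-k_0$ up to the chosen order are smaller than the tolerance.

We place no bound on the derivatives of $f$, since such a bound is the information that a penalty parameter supplies. Call $p\in\mathcal P$ *simple* if it has exactly one constrained stationary point in $W$, and this point, its *solution*, is a strict second order minimum.

A *finite scheme* assigns to each $p\in\mathcal P$ a function $F_p:W\to\mathbb R$ and maps $q_1,\dots,q_R:W\to\mathbb R^d$, called *probes*. The number $R$ is the same for all $p$, and we require:

**(S1)** If $\tilde p$ agrees with $p$ near each of $q_1(u),\dots,q_{i-1}(u)$, then the two problems have the same $i$th probe from $u$. If they agree near all $R$ probes from $u$, then $F_{\tilde p}(u)=F_p(u)$.

**(S2)** For each $p$, the probes are locally Lipschitz functions of $u$.

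**(S3)** If $p_j\to p$ and $u_j\to u$, then $F_{p_j}(u_j)\to F_p(u)$.

Thus a scheme may use derivatives of every order, and may choose each probe in the light of what it has already seen. The function $F_p$ need not be differentiable or agree with $f$ on $\mathcal M$. Christianson's $\phi$ is a finite scheme with probes $u$ and $m(u)$. Other examples are the squared residual of the first order conditions, and Fletcher's function or the $\ell_1$ penalty with the parameter replaced by any continuous function of finitely many derivatives at $u$.

We shall alter problems in two ways. Suppose that $p$ has coordinates on $W$ in which $k=y$, and call $G(x)=f(x,0)-f_0(u^*)$ its *profile*. Constrained stationary points in $W$ correspond to critical points of $G$, and strict second order minima to nondegenerate minima of $G$.

- To *displace* $p$ is to compose $f$, $k$ and the coordinates with $h^{-1}$, where $h$ is a diffeomorphism close to the identity with compact support in $W$. The profile is unchanged.
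- To *regrade* $p$ to a profile $\tilde G$, where $\tilde G-G$ has compact support, is to add $(\tilde G-G)(x)\beta(y)$ to $f$. Here $\beta$ is a bump function with $\beta(0)=1$. Taking $\beta$ narrow confines the change to any given neighbourhood of $\operatorname{supp}(\tilde G-G)\times\{0\}$.

A thin set can be hidden from a scheme by a displacement.

**Lemma 2.1.** Let $p\in\mathcal P$. Let $S,Z\subset W$ be compact sets, one finite and the other of measure zero, and let $V\subset W$ be an open neighbourhood of $Z$. Then there are arbitrarily small displacements $h$, supported in $V$, after which no probe from a point of $S$ lies in $h(Z)$.

**Proof.** Suppose inductively that $Z$ misses the compact set $E=\bigcup_{j<i}q_j(S)$, which is empty for $i=1$. Choose a smooth $\omega$, equal to 1 on $Z$, with compact support in $V\setminus E$. For a small vector $v$, displace by $h(u)=u+\omega(u)v$.

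By (S1), the probes $q_1,\dots,q_i$ are unchanged on $S$. By (S2), the difference set $q_i(S)-Z$ has measure zero, so we may take $v$ outside it and as small as we please. Then $h(Z)=Z+v$ lies in $V$ and misses $E\cup q_i(S)$. Replace $Z$ by $h(Z)$ and continue until $i=R$. **QED.**

A *false basin* of $F_p$ is a compact set $K\subset W$ which contains no constrained stationary point and satisfies $\min_KF_p<\min_{\partial K}F_p$. It contains a local minimum of $F_p$, and it persists under small perturbations of $p$.

**Theorem 2.1.** For every finite scheme there is a simple problem $p\in\mathcal P$ such that either the solution of $p$ is not a strict local minimum of $F_p$, or $F_p$ has a false basin.

**Proof.** Suppose that neither happens for any simple problem.

*Step 1: a region which can be altered unseen.* The problem $p_0$ is simple, so there is a closed ball $D\subset W$ about $u^*$ with

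$$F_{p_0}(u^*)<\min_{\partial D}F_{p_0}.$$

Apply Lemma 2.1 with $S=\partial D\cup\{u^*\}$ and $Z=\{u^*\}$. By (S3), we may take the displacement small enough to preserve this inequality at the fixed points of $S$. We obtain a problem $p_1$ whose solution $u_1$ has an open neighbourhood $V\subset D$ containing no probe from $S$.

Choose $\delta>0$ so that the disc $\{|x|\le\delta,\ y=0\}$ lies in $V$. Displacements supported in $V$ keep it there. Call a problem in $\mathcal P$ *admissible* if it is obtained from $p_1$ by displacements and regradings supported in $V$, and its profile equals $|x|^2$ outside a compact subset of $\{|x|<\delta\}$.

For admissible $p$ we have $F_p=F_{p_1}$ on $S$. Hence the minimizers of $F_p$ over $D$ form a compact subset of the interior of $D$. If $p$ is also simple, its solution is a strict local minimum, so the minimizers other than the solution still form a compact set. Were that set nonempty, a small closed neighbourhood of it would be a false basin. Therefore

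$$\text{the solution of a simple admissible }p\text{ is the only minimizer of }F_p\text{ over }D. \tag{3}$$

*Step 2: the scheme cannot rank candidate solutions.* Let $p$ be admissible with profile $G$. Let $a$ be a second order point of $G$ with $|a|<\delta$ and $G(a)<\delta^2$, and let $w$ be the point with coordinates $(a,0)$. We claim that

$$F_p(w)\le F_p(u)\qquad\text{for every }u\in D. \tag{4}$$

We may add to $G$ a small multiple of a function supported near $a$ and equal to $|x-a|^2$ close to $a$. By (S3), it therefore suffices to treat a nondegenerate minimum $a$.

There is a profile $\tilde G$ which equals $G$ near $a$, equals $|x|^2$ outside a compact subset of $\{|x|<\delta\}$, and has no critical point except $a$. To construct it, take a diffeomorphism $\eta$ with compact support in that ball and $\eta(0)=a$. Fix $\theta$ with $G(a)<\theta<\delta^2$. On a small ball about $0$, the function $G_1=G\circ\eta$ is less than $\theta$ and has positive radial derivative away from $0$.

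Choose a smooth radial function $G_2\ge\theta$ which has positive radial derivative away from $0$ and equals $|x|^2$ outside a compact subset of $\{|x|<\delta\}$. Let $\beta$ be a radially nonincreasing bump function supported in the small ball and equal to 1 near $0$. Since $G_1<G_2$ on the support of $\beta$, the function $\beta G_1+(1-\beta)G_2$ has positive radial derivative away from $0$. Its composition with $\eta^{-1}$ is the required $\tilde G$.

The compact set $Z=\operatorname{supp}(\tilde G-G)\times\{0\}$ lies in $V\setminus\{w\}$, and has measure zero because $r\ge1$. Apply Lemma 2.1 to $Z$ and $\{w,u\}$, with support in $V\setminus\{w\}$, and call the displaced problem $\tilde p$. We can now regrade $\tilde p$ to $\tilde G$ without touching any probe from $w$ or $u$. The result is simple and admissible, with solution $w$. So (3) and (S1) give $F_{\tilde p}(w)\le F_{\tilde p}(u)$. Letting $\tilde p\to p$ proves (4).

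*Step 3: a candidate which can be removed.* Since $r<d$, we can choose $a$ with $0<|a|<\delta$. Take local coordinates $\xi$ centred at $a$ in which $|x|^2=|a|^2+\xi_1$. Let $b$ be a smooth nonincreasing function of $|\xi|^2$ with small support, with $b=1$ at $\xi=0$ and $b<1$ elsewhere. Regrade $p_1$ near $a$ to

$$G=|a|^2+\xi_1(1-b).$$

Then $\partial G/\partial\xi_1\ge1-b>0$ for $\xi\ne0$, and $G=|a|^2+O(|\xi|^3)$. Thus the only critical points of $G$ are $0$ and $a$, and $a$ is a second order point.

Let $D_1\subset V$ be a closed ball about the point $(a,0)$ which does not contain $u_1$. Use Lemma 2.1, with support inside $D_1$, to hide that point from $S_1=\partial D_1\cup\{u_1\}$. Call the resulting problem $p_2$ and the displaced point $w$.

Regrade $p_2$ to $G+\varepsilon\xi_1\beta(\xi)$, where $\beta=1$ near $0$, and call the result $p^\varepsilon$. We keep the bump functions fixed as $\varepsilon$ varies, and so narrow that the change lies inside $D_1$ and avoids all probes from $S_1$. Thus $p^\varepsilon\to p_2$ as $\varepsilon\to0$, and $F_{p^\varepsilon}=F_{p_2}$ on $S_1$.

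For small $\varepsilon>0$, the $\xi_1$ derivative of the new profile is positive throughout the coordinate patch. Hence $p^\varepsilon$ is simple with solution $u_1$. By (3), (4) and (S3),

$$\min_{\partial D_1}F_{p_2}\;>\;F_{p_2}(u_1)\;\ge\;F_{p_2}(w)\;=\;\lim_{\varepsilon\to0}F_{p^\varepsilon}(w).$$

So $D_1$ is a false basin of $F_{p^\varepsilon}$ for small $\varepsilon>0$, a contradiction. **QED.**

By (1) and (2), the first alternative never occurs for $\phi$, so $\phi$ has false basins on some simple problems. The obstruction comes from having both a target function and constraints: for $r=0$ we could use $f$, and for $r=d$ we could use $|k|^2$.

Step 1 breaks down when a variable is added. The boundary of a ball in $\mathbb R^{d+1}$ has dimension $d$, so its probes can cover a whole neighbourhood of the solution.

## 3. One Extra Variable

We first build a function $\psi(u,c)$ in which raising the penalty weight $c$ lowers the value. We then compute a threshold $\kappa(u)$ above which $u$ cannot be a false minimum of $\psi$. The new variable $t$ drives $c$ up a staircase. Each step carries a well and a wall where $c>\kappa(u)$, and a downward slope where $c<\kappa(u)$.

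The gradient of $\kappa$ involves derivatives which the formula has not inspected. It must therefore be prevented from contributing at any candidate minimum.

Fix a smooth function $\chi$ with $\chi=0$ on $[-\infty,0]$, $\chi=1$ on $[1,\infty]$, and $0<\chi'\le2$ on $(0,1)$. Put

$$s=|k|^4,\qquad \zeta=2-2s-\frac{2s}{\det(NN')},\qquad \tilde\phi=\chi(\zeta)\,\phi ,$$

with $\zeta=-\infty$ and $\tilde\phi=0$ outside $U$. Since $s>0$ outside $U$, the function $\tilde\phi$ vanishes near every such point. It is therefore smooth on $\mathbb R^d$, and it equals $\phi$ near $\mathcal M$. For $c\ge1$ define

$$\psi(u,c)=\tilde\phi+s-c\,\rho(s)+\frac1c,\qquad \rho(s)=(2-s)\chi(2-s).$$

Here $\rho$ is nonincreasing, equals $2-s$ for $s\le1$, and vanishes for $s\ge2$. In particular $\partial_c\psi\le-1/c^2$.

On $U$ define the test function

$$T=|Q\nabla\tilde\phi|^2+n\cdot\nabla\tilde\phi .$$

**Lemma 3.1.** Every point of $\mathcal M$ has a neighbourhood on which $T\ge\frac12|n|^2$. The neighbourhood can be chosen to serve for all sufficiently small perturbations of the problem.

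**Proof.** At a point of $\mathcal M$ with $Qg\ne0$ we have $T>0$ and $n=0$, so continuity suffices.

At a constrained stationary point $u^*$, consider $X=P\nabla\phi-n$. By (1), $X$ vanishes on $\mathcal M$. By (1) and (2), $\partial X=P-P=0$ at $u^*$. The implicit function theorem and the identity $k=Nn$ give $\operatorname{dist}(u,\mathcal M)\le C|n|$ near $u^*$. Hence $|X|\le\frac12|n|$ on a small enough ball, and there

$$T\ge n\cdot\nabla\phi=|n|^2+n\cdot X\ge\tfrac12|n|^2 .$$

The bounds on $\partial X$ and on the distance persist under small perturbations, and the perturbed $X$ vanishes on the perturbed manifold. This gives the second assertion. **QED.**

Let $e_1,\dots,e_d$ be the coefficients, other than the leading one, of the polynomial $z\mapsto\det(zI+\partial^2s)$. They are all nonnegative exactly when $\partial^2s$ is positive semi-definite. Off $\mathcal M$ define

$$\sigma=\chi(\zeta)\,\chi\!\left(\frac{2T}{|n|^2}\right),\qquad \nu=\sum_{j=1}^d\chi(-e_j),\qquad \kappa=(1-\sigma)\,\frac{1+|\nabla\tilde\phi|^2}{|\nabla s|^2+\chi(-\zeta)\,\nu},\tag{5}$$

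with $\sigma=0$ outside $U$. On $\mathcal M$ put $\sigma=1$ and $\kappa=0$. By Lemma 3.1, these values hold throughout a neighbourhood of $\mathcal M$.

Let $\Sigma$ be the set of infeasible second order points of $|k|^2$, or equivalently of $s$. Since $\nabla s=4|k|^2N'k$, an infeasible point with $\nabla s=0$ lies outside $U$, and near it $\sigma=0$ and $\chi(-\zeta)=1$. Thus, off $\mathcal M$, the last denominator in (5) vanishes exactly on $\Sigma$, where we put $\kappa=\infty$. The function $\kappa:\mathbb R^d\to[0,\infty]$ is continuous, and is smooth off $\Sigma$.

**Lemma 3.2.** If $u$ is an infeasible second order point of $\psi(\cdot,c)$, then $\kappa(u)>c$.

**Proof.** If $\zeta(u)<0$, then near $u$ the function $\psi$ is a function of $s$ with positive derivative. So $u\in\Sigma$ and $\kappa=\infty$.

If $\zeta(u)\ge0$, then $u\in U$ and $s<1$, so $\nabla\tilde\phi=-(1+c)\nabla s$. Now $Q\nabla s=0$ and $n\cdot\nabla s=4s>0$. Hence $T<0$ and $\sigma=0$, and (5) gives $\kappa>(1+c)^2$. **QED.**

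It remains to choose two functions of $t$. Put $a_\ell=\pi^2\ell^2$ for $\ell=0,1,2,\dots$, and

$$c(t)=1+\sum_{\ell\ge1}\chi\big(1+2\ell(t-a_\ell)\big),\qquad B(t)=t\,(1-\cos2\sqrt t\,).$$

The staircase $c$ rises from $\ell$ to $\ell+1$, with $c'>0$, on $J_\ell=(a_\ell-1/(2\ell),\,a_\ell)$. Outside these intervals all its derivatives vanish.

The function $B$ is entire. It equals $2t\sin^2\sqrt t$ for $t\ge0$ and $2|t|\sinh^2\sqrt{|t|}$ for $t<0$, and it has the following properties.

**(B1)** $B\ge0$, and its zeros are the $a_\ell$. Also $B''(0)=4$, and $B''(a_\ell)=1$ for $\ell\ge1$.

**(B2)** $B'<0$ for $t<0$, and $B''<0$ at every critical point other than the $a_\ell$. The latter holds because, between its positive zeros and on $(0,a_1)$, $\log B$ has negative second derivative with respect to $\tau=\sqrt t$.

**(B3)** On $J_\ell$ we have $B'<0$ and $B<1/(8\ell^2)$. Indeed $\tau>1$ and $0<\pi\ell-\tau<\pi/4$ there, so $d\log B/d\tau=2/\tau+2\cot\tau<0$. Also $B\le2t(\pi\ell-\tau)^2\le\frac12(a_\ell-t)^2$.

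Writing $c$ for $c(t)$, we define

$$\Phi(u,t)=\psi(u,c)+\chi(\kappa-c)\,e^{-t}+\chi(c-\kappa)\,B(t)+\chi(-t)\,t^2. \tag{6}$$

Nothing in (6) is adjusted to the problem. It uses derivatives of $f$ and $k$ up to second order at $u$, and up to first order at $m(u)$.

The function $\Phi$ is smooth on all of $\mathbb R^{d+1}$, because both factors involving $\kappa$ are constant near each point of $\Sigma\times\mathbb R$. By the second assertion of Lemma 3.1, it depends continuously on the problem, and smoothly along smooth families of compactly supported perturbations.

**Theorem 3.1.** Let $f$ and $k$ be smooth, and let $N$ have full rank on $\mathcal M$.

(i) The second order points of $\Phi$ are precisely the points $(u^*,a_\ell)$ with $\ell\ge0$ and $u^*$ a constrained second order point. The same correspondence holds for local minima, and for strict second order minima.

(ii) At these points the Hessian of $\Phi$ is block diagonal, with blocks $Q(H-A)Q+P$ and $1$. For $\ell=0$ the last block is $4$.

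(iii) Let $(u_j,t_j)$ be any sequence along which $\Phi$ is bounded above and $|t_{j+1}-t_j|$ is bounded. If $|k(u)|\to\infty$ as $|u|\to\infty$, then $(u_j)$ is bounded. Whenever $(u_j)$ is bounded and has no limit point in $\Sigma$, the sequence $(t_j)$ is bounded.

(iv) If $|k(u)|\to\infty$ as $|u|\to\infty$ and $\Sigma$ is empty, then every connected component of every level set $\{\Phi\le C\}$ is compact.

**Proof.** Differentiating (6) gives

$$\partial_t\Phi=c'\big[\partial_c\psi-\chi'(\kappa-c)e^{-t}+\chi'(c-\kappa)B\big]-\chi(\kappa-c)e^{-t}+\chi(c-\kappa)B'+\big(\chi(-t)t^2\big)'.$$

For $t<0$, the last term is negative and none is positive. On $J_\ell$ we have $c<2\ell$, so by (B3) the bracket is at most $-1/c^2+2B<0$, and again no term is positive.

At a second order point $(u,t)$ of $\Phi$ we therefore have $t\ge0$ and $c'=c''=0$. There are three cases.

- If $\kappa>c$, then $\partial_t\Phi=-\chi(\kappa-c)e^{-t}<0$, which is impossible.
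- If $\kappa=c$, the two middle terms of (6) vanish at $(u,t)$ together with all their derivatives. So $u$ is a second order point of $\psi(\cdot,c)$, and Lemma 3.2 gives $u\in\mathcal M$. But then $\kappa=0<c$, so this case is also impossible.
- If $\kappa<c$, then $\partial_t\Phi$ and $\partial_t^2\Phi$ are positive multiples of $B'$ and $B''$. By (B2), $t=a_\ell$ for some $\ell$. Then $B(t)=0$, so $\Phi(\cdot,t)=\psi(\cdot,c)$ near $u$, and Lemma 3.2 gives $u\in\mathcal M$.

Thus every second order point has $u\in\mathcal M$ and $t=a_\ell$. For $u$ near $\mathcal M$ and all $t$, formula (6) reduces to

$$\Phi=\phi+(1+c)|k|^4+\Theta(t),\qquad \Theta=-2c+\frac1c+B+\chi(-t)t^2, \tag{7}$$

where $\Theta'(a_\ell)=0$ and $\Theta''(a_\ell)=B''(a_\ell)$. Together with (1) and (2), this proves (ii) and the statements in (i) about second order points and strict second order minima.

A local minimum of $\Phi$ is a second order point $(u^*,a_\ell)$. Restricting (7) to $\mathcal M\times\{a_\ell\}$ shows that $u^*$ is a constrained local minimum.

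Conversely, let $u^*$ be a constrained local minimum, possibly degenerate. Write a nearby point as $u=\bar u+v$, where $\bar u$ is the nearest point of $\mathcal M$. Then $v$ is normal to $\mathcal M$ at $\bar u$, so $v\cdot\nabla\phi(\bar u)=0$. By (2) and continuity, $v\cdot(\partial^2\phi)v\ge\frac12|v|^2$ along the segment from $\bar u$ to $u$. Hence $\phi(u)\ge f(\bar u)\ge f(u^*)$, and (7) shows that $(u^*,a_\ell)$ is a local minimum of $\Phi$. This completes (i).

For (iii), note that $\Phi\ge s$ wherever $s\ge2$, which gives the first assertion. For the second, discard finitely many terms so that the $u_j$ lie in a compact set disjoint from $\Sigma$. Choose $C_1$ such that $\kappa\le C_1$ and $\tilde\phi\ge-C_1$ on this set. For $t\le-1$ we then have $\Phi\ge t^2-C_1-2$, so $(t_j)$ is bounded below.

Now let $\ell\ge C_1$, and let $t$ lie in

$$I_\ell=\big[\pi^2(\ell+\tfrac14)^2,\ \pi^2(\ell+\tfrac34)^2\big].$$

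Then $c=\ell+1$, $\chi(c-\kappa)=1$ and $B\ge t$, so

$$\Phi\ge\pi^2\ell^2-2(\ell+1)-C_1 .$$

Both this bound and the length of $I_\ell$ tend to infinity. For large $\ell$ the sequence can neither enter $I_\ell$ nor step over it, so $(t_j)$ is bounded above.

Under the hypotheses of (iv), the same estimates show that a level set is bounded in $u$, is bounded below in $t$, and misses $\mathbb R^d\times I_\ell$ for all large $\ell$. Its components are therefore compact. **QED.**

Consider a trust region Newton method with exact Hessians, exactly solved subproblems and an upper bound on the radius. It never increases the function and takes bounded steps. If its iterates are bounded, then one of their limit points is a second order point (Ref. 3, Section 6.6). Theorem 3.1 thus gives the following.

**Corollary 3.1.** In addition to the hypotheses of Theorem 3.1, suppose that $|k(u)|\to\infty$ as $|u|\to\infty$. Apply such a method to $\Phi$ from any starting point. Then some limit point of $(u_j)$ is either a constrained second order point or a point of $\Sigma$.

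No growth condition on $f$ is required. The set $\Sigma$ is empty, for example, for the orthogonality constraints $X'X=I$ with the Frobenius norm. At an infeasible stationary point of the violation some singular value of $X$ is zero, and increasing it gives negative curvature.

The usual stopping test is also valid. On any compact subset of $\mathbb R^{d+1}$ there are $\varepsilon_0>0$ and $C$ such that

$$|\nabla\Phi|\le\varepsilon\le\varepsilon_0\ \text{ and }\ \partial^2\Phi\succeq-\varepsilon_0I\quad\Longrightarrow\quad |k|+|Qg|\le C\varepsilon .$$

Indeed, by compactness and (i), such points lie where (7) and Lemma 3.1 apply. There $\frac12|n|^2\le T\le\varepsilon^2+\varepsilon|n|$, so $|n|\le3\varepsilon$. Moreover $\nabla_u\Phi-Qg$ vanishes on $\mathcal M$ and so is $O(|n|)$.

## 4. Infeasible Stationary Points

By Theorem 3.1, the Hessian of $\Phi$ has a negative eigenvalue at any infeasible stationary point. Such points can be removed altogether by omitting the walls.

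Let $\kappa_1$ be given by (5) with $\nu$ replaced by zero. It is infinite exactly on the set $\Sigma_1$ of infeasible stationary points of $|k|^2$. Define the smooth function

$$\Phi_1(u,t)=\psi(u,c)+\chi(\kappa_1-c)\,e^{-t}.$$

**Theorem 4.1.** Under the hypotheses of Theorem 3.1, the stationary points of $\Phi_1$ are precisely the points $(u^*,t)$ with $u^*$ a constrained stationary point and $t\notin\bigcup J_\ell$.

Suppose also that $|k(u)|\to\infty$ as $|u|\to\infty$. From any starting point, apply Armijo backtracking from a unit step along $-\nabla\Phi_1/\max(1,|\nabla\Phi_1|)$. Then $(u_j)$ is bounded, and either it has a limit point in $\Sigma_1$ or all its limit points are constrained stationary points.

**Proof.** We have $\partial_t\Phi_1\le0$, with equality exactly when $c'=0$ and $\kappa_1\le c$. In that case $\nabla_u\Phi_1=\nabla_u\psi$. The proof of Lemma 3.2 shows that $\kappa_1>c$ at every infeasible stationary point of $\psi(\cdot,c)$. On $\mathcal M$ we have $\kappa_1=0$ and $\nabla_u\psi=Qg$. This proves the first assertion.

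Since $\Phi_1\ge s$ where $s\ge2$, the sequence $(u_j)$ is bounded. If it has no limit point in $\Sigma_1$, then $\kappa_1(u_j)\le C_1$ for some $C_1$ and all large $j$. The sequence $(t_j)$ is nondecreasing with steps at most 1, so it cannot jump over a flat part of the staircase. If, for such $j$, it reaches a flat part with $c\ge C_1$, then $\partial_t\Phi_1=0$ from then on and it stays there.

Hence $(t_j)$ is bounded. Every limit point of an Armijo sequence of this kind is stationary (Ref. 4, Proposition 1.2.1). **QED.**

So $\Phi$ confines descent sequences, while $\Phi_1$ has no infeasible stationary points. By (7), $\Phi$ is also unbounded below when $\mathcal M$ is nonempty. We now show that more variables would not improve matters.

Fix a problem with compact nonempty $\mathcal M$. Consider all problems obtained from it by small displacements of $\mathbb R^d$ and by compactly supported changes of $f$. Suppose that a rule assigns to each a function $F_p(z)$, where $z=(u,t)$ and $t$ ranges over a Euclidean space of any finite dimension. Suppose also that the rule uses a fixed finite number of probes from each $z$, subject to (S1).

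Call the rule *normalized* if the following holds for every compactly supported smooth $\omega$ equal to 1 near the feasible set. The function $F(\gamma,z)$ assigned to $(f+\gamma\omega,k)$ is $C^1$ in $(\gamma,z)$, and $\partial_\gamma F=1$ wherever $u$ is feasible. In words, raising $f$ near the feasible set raises $F$ equally on it. Both $\Phi$ and $\Phi_1$ are normalized.

**Theorem 4.2.** Suppose that a normalized rule gives, for each of these problems, a function whose level sets have compact components.

(i) If all local minima of every $F_p$ are feasible, then some $F_p$ is unbounded below.

(ii) Some $F_p$ has an infeasible stationary point.

**Proof.** Fix $z_0$. The proof of Lemma 2.1 applies with $S=\{z_0\}$ and $Z=\mathcal M$, and does not need (S2) in this case. After a displacement, all probes from $z_0$ are therefore infeasible. Choose $\omega$ to vanish near them. Then $F(\gamma,z_0)=F_0$ is independent of $\gamma$. Let $K_\gamma$ be the component of $\{F(\gamma,\cdot)\le F_0+1\}$ which contains $z_0$.

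For (i), a minimizer $z$ of $F(\gamma,\cdot)$ over $K_\gamma$ has value at most $F_0$. It is thus interior to $K_\gamma$ and is a local minimum, so it is feasible. Hence

$$F(0,z)=F(\gamma,z)-\gamma\le F_0-\gamma,$$

and $\gamma$ is arbitrary.

For (ii), first observe that the $K_\gamma$ are uniformly bounded for $\gamma$ in a bounded interval. A compact component of a closed subset of Euclidean space has a bounded open neighbourhood whose boundary misses that subset. For $K_\gamma$ this means that $F(\gamma,\cdot)>F_0+1$ on the boundary, and the inequality persists for nearby $\gamma$.

Now suppose that all stationary points are feasible. Then $\partial_\gamma F=1$ wherever $\nabla_zF=0$. A partition of unity therefore gives a smooth vector field $v(\gamma,z)$ with

$$\partial_\gamma F+v\cdot\nabla_zF>\tfrac12 .$$

Let $z(\gamma;\Gamma)$ be the solution of $dz/d\gamma=v$ with $z(\Gamma;\Gamma)=z_0$. As long as it exists for $\gamma\le\Gamma$,

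$$F\big(\gamma,z(\gamma;\Gamma)\big)\le F_0-\tfrac12(\Gamma-\gamma). \tag{8}$$

The set of $\Gamma\ge0$ for which the solution exists on $[0,\Gamma]$ is relatively open and contains $0$. Let $\Gamma^*\le\infty$ be the first value outside it. For $0\le\gamma\le\Gamma<\Gamma^*$, letting the second argument of $z$ run from $\gamma$ to $\Gamma$ gives a path from $z_0$ to $z(\gamma;\Gamma)$. By (8), this path lies in $K_\gamma$.

If $\Gamma^*$ were finite, these solutions would all lie in one bounded set. By continuous dependence, the solution starting at $\Gamma^*$ would stay in its closure, and would therefore exist down to $\gamma=0$. So $\Gamma^*=\infty$. Then (8) shows that $F(0,\cdot)$ is unbounded below on the compact set $K_0$, a contradiction. **QED.**

## 5. Other Penalty Formalisms

Global exactness results for differentiable penalty functions usually require a parameter above a problem dependent threshold (Refs. 5, 6). This includes the constraint dissolving functions of Ref. 7, which, like $\phi$, evaluate $f$ at an approximately projected point. Estrin *et al* (Ref. 8) point out that their threshold does not exclude false minimizers, and leave a robust updating rule for future work. Theorem 2.1 shows that no finite scheme in the original variables can replace the threshold.

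Algorithms deal with the threshold by keeping a parameter in memory and raising it when a test fails. This idea goes back to Mukai and Polak (Ref. 9) and Glad and Polak (Ref. 10), and pointwise thresholds are used in the complexity analysis of Ref. 11. Our $\kappa$ is a threshold of that kind. What is new in (6) is that the adjustment becomes part of one fixed smooth function without creating any minima.

Huyer and Neumaier (Ref. 12) also add one variable, and Di Pillo and Grippo (Ref. 13) add the multipliers, but both retain a penalty parameter. Among the proof techniques, Lemma 2.1 is an adversary argument in the manner of Nemirovsky and Yudin (Ref. 14), and Theorem 4.2 uses a standard deformation argument.

Since Theorem 3.1 concerns second order points, it extends to inequalities $b_i(u)\ge0$ through the classical substitution $b_i(u)-z_i^2=0$ (Ref. 4). We need the active constraint gradients to be independent at every feasible point, so that the new Jacobian has full rank. Local minima then correspond. Where $z_i=0$, the curvature of the Lagrangian in $z_i$ is twice the multiplier, so second order points satisfy the Kuhn–Tucker sign conditions. Similarly, at a point of $\Sigma$ the conditions in $z_i$ force $b_i-z_i^2=\min(b_i,0)$. Thus $u$ is an infeasible stationary point of the usual violation $|k|^2+\sum_i\min(b_i,0)^2$.

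## 6. Conclusion

For smooth equality constrained problems with independent constraint normals, no finite scheme in the original variables keeps the strict second order minima as strict minima and avoids false ones. With one extra variable, the parameter free function (6) has exactly the required minima, each repeated along the new axis. At each of them its Hessian in $u$ is that of Christianson's function. When the violation is coercive and has no infeasible second order point, a standard trust region method applied to it has a constrained second order point as a limit point, from every start.

These results concern existence and termination, and we make no claim of practical efficiency. The slopes in $t$ can be very small, and the number of steps of the staircase to be traversed depends on the problem. It remains open whether another choice of the one variable functions gives iteration bounds as good as those of methods which adjust a parameter explicitly.
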